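# Feature recovery without feature learning: a sharp threshold for the centered neural feature matrix of lazy networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained in the lazy regime predicts like a fixed kernel and is said not to learn features. Its weights still move, and the Gram matrix of that movement is the *centered neural feature matrix* of Beaglehole, Mitliagkas and Agarwala. We ask how many samples this matrix needs to reveal the directions on which the labels depend. We consider binary labels on the sphere in $d$ dimensions whose lowest harmonic has degree $s\ge4$, such as an $s$-parity. The threshold is $d^{2s/3}$ if $3$ divides $s$, and $d^{2s/3-1/6}$ otherwise. Above it, the top eigenvectors recover the hidden subspace, although the network predicts no better than zero. Just below it, the spectrum is a semicircle and the top eigenvectors have vanishing overlap with that subspace. Earlier guarantees for features extracted from a kernel fit need more than $d^{s-1}$ samples. We also find how the threshold depends on regularization, which can only raise it.

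## 1 Introduction

Very wide networks can be trained so that they behave like their linearization at initialization [2, 3]. The limits of this lazy regime are well understood. If the target on the sphere in $d$ dimensions has no harmonics below degree $s$, prediction needs about $d^s$ samples [4, 5].

Networks that leave the lazy regime can do better by finding the few directions on which the target depends. Online SGD does so with about $d^{s-1}$ samples [6, 7]. Purpose-built spectral estimators [8] and modified training algorithms [9] reach $d^{s/2}$.

Features can also be read from a fitted model. The neural feature ansatz [10] relates the neural feature matrix (NFM) $W^\top W$ to the average gradient outer product (AGOP), which kernel machines also have. On the hypercube, Zhu, Davis, Drusvyatskiy and Fazel show that the AGOP of a kernel fit finds degree-$s$ directions from $d^{s+\delta}$ samples [12]. Their derivative norm estimator lowers this to $d^{s-1+\delta}$ for coordinate directions [11]. To explain the ansatz, Beaglehole, Mitliagkas and Agarwala [1] center the NFM, replacing $W$ by $\bar W=W-W_0$. They express its early dynamics through the *pre-activation tangent kernel* (PTK).

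Centering has a side effect. The NFM of a lazy network is essentially frozen, but its centered NFM is a nontrivial function of the data. **How many samples does it take for the centered NFM of a lazy network to contain the target's features?**

We write the centered NFM at convergence in terms of the PTK (Section 2). We then show that it is a multiple of the identity, plus a spike aligned with the target, plus noise whose size we determine (Section 3). This gives a sharp sample exponent of about $2s/3$, which is smaller than $s-1$ for every $s\ge4$. To our knowledge, this is the first recovery guarantee below $d^{s-1}$ for such labels from a single fit with a generic kernel. Neither the architecture nor the training uses knowledge of $s$.

Finally, we show that the gain comes from fitting noise, so that regularization can destroy it (Section 4).

## 2 The centered NFM of a lazy network

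Consider a fully-connected network $f$ with first-layer pre-activation $z=Wx/\sqrt d$. Its first-layer PTK at initialization is
$$\mathcal K(x,x')=\partial_zf(x)\cdot\partial_zf(x'),$$
and we write $\Theta$ for its neural tangent kernel.

We subtract the initial output and train the linearized network by gradient flow. The loss is $\frac12\sum_{i\le n}(f(x_i)-y_i)^2$ plus $\lambda/2$ times the squared distance of the parameters from initialization. The case $\lambda=0$ is plain gradient flow. Let $X$ and $\mathbf y$ collect the inputs and labels, and put
$$\eta=\frac1{1+\lambda},\qquad G=\big(\eta\,\Theta(X,X)+(1-\eta)I\big)^{-1},\qquad \alpha=G\mathbf y .$$

**Proposition (Centered NFM at convergence).** If $G$ exists, then $\bar W^\top\bar W$ converges during training to $(\eta^2/d)F$, where
$$F=\sum_{i,l}\alpha_i\alpha_l\,\mathcal K(x_i,x_l)\,x_ix_l^\top .$$

*Proof.* The displacement stays in the span of the parameter gradients $\nabla f(x_i)$ and converges to the minimizer in that span, $\eta\sum_i\alpha_i\nabla f(x_i)$. Its first-layer block is $\eta d^{-1/2}\sum_i\alpha_i\,\partial_zf(x_i)x_i^\top$. ∎

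As in [1], we send the widths to infinity first. Then $\mathcal K=h(\langle x,x'\rangle/d)$ and $\Theta=\vartheta(\langle x,x'\rangle/d)$ are deterministic.

We need no relation between $h$ and $\vartheta$. For $h=\vartheta'$, the matrix $F$ is, up to scale, the FACT matrix of a kernel machine [13], and its diagonal is the derivative norm estimator of [11].

## 3 Theoretical analysis of the centered NFM at convergence

**Data setup.** The pairs $(x_i,y_i)$ are i.i.d., with $x_i$ uniform on the sphere of radius $\sqrt d$ and $y_i\in\{\pm1\}$. Let $f^*(x)=\mathbb E[y\mid x]$. For fixed exponents we take
$$n\asymp d^\kappa,\qquad \frac n{1+\lambda}\asymp d^\gamma,\qquad 2<\gamma\le\kappa<s-1 .$$

**Notation.** Following [17], $A\prec B$ or $A=O_\prec(B)$ means that $\Pr(|A|>d^\varepsilon B)\le d^{-K}$ for all $\varepsilon,K>0$ and all large $d$. Matrix norms are operator norms unless marked. We write $P_k$ for the projector onto the top $k$ eigenvectors of $F$. Set
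$$q=\lceil\gamma\rceil-1,\qquad \omega(\gamma)=\min\Big\{2\gamma-\frac{3q}2,\ \frac{q+1}2\Big\},\qquad \nu=n\,d^{\,1-\omega(\gamma)} .$$
The function $\omega$ is continuous and nondecreasing, and lies between $\gamma/2$ and $\gamma/2+3/8$.

**Assumption 1 (Generic kernels).** The functions $h$ and $\vartheta$ are fixed power series with positive, summable coefficients.

This holds for the bias-free ReLU network with two hidden layers used in the experiments of [1]. There $h=k_0\cdot(k_0\circ k_1)$, where $k_0,k_1$ are the arc-cosine kernels. These have nonnegative coefficients, $k_0$ is not a polynomial, and $k_0(0),k_1(0),k_1'(0)>0$. Moreover, $\vartheta(t)-th(t)$ has nonnegative coefficients and a positive constant term.

**Assumption 2 (No low harmonics).** The function $f^*$ is orthogonal to all polynomials of degree less than $s$.

Let $f_s$ be the degree-$s$ component of $f^*$, viewed as a homogeneous harmonic polynomial. Let $M=\mathbb E[\nabla f_s\nabla f_s^\top]$ be its expected gradient outer product.

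**Assumption 3 (Hidden subspace).** The function $f^*$ depends only on the projection of $x$ onto a subspace $\mathcal V$ of fixed dimension $r$. The eigenvalues of $M$ on $\mathcal V$ are bounded away from zero.

An example is the parity $y=\prod_{i\le s}\operatorname{sign}\langle u_i,x\rangle$ of unknown orthonormal directions, with labels flipped at any fixed rate below $1/2$. Here $f^*$ is odd in each $\langle u_i,x\rangle$. It therefore has no lower harmonics, and $f_s$ is a multiple of $\prod_i\langle u_i,x\rangle$ whose coefficient has a positive limit.

**Theorem 1 (A spike in the centered NFM).** Under Assumptions 1 and 2, there are deterministic $a\asymp n^2d^{1-s}$ and $b\gtrsim n$ such that
$$\|F-bI-aM\|\prec\nu+a\,d^{-1/2}.$$
With probability tending to one, the squared test error of the network is at least $1-o(1)$. If Assumption 3 also holds and $\kappa+\omega(\gamma)>s$, then $\|P_r-P_{\mathcal V}\|\to0$ in probability.

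The next theorem shows that $\nu$ is the true size of the noise.

**Theorem 2 (No recovery below the threshold).** Suppose Assumptions 1 and 2 hold and $\kappa+\omega(\gamma)<s$. Suppose $\gamma>9/4$ and that its fractional part is neither $0$ nor $1/4$. Then, for a deterministic $\sigma\asymp\nu$, the spectral distribution of $(F-bI)/\sigma$ converges in probability to the semicircle law on $[-2,2]$. For every $k=o(d)$ and every deterministic unit vector $u$,
$$\mathbb E\|P_ku\|^2\to0 .$$

The proofs follow the change in $F$ when one sample is added. They are given in Appendices C and D.

**Corollary (Threshold for plain gradient flow).** Let $\lambda=O(1)$ and $s\ge4$. The transition between the two theorems occurs at $\kappa=\kappa_s$, where
$$\kappa_s=\frac{2s}3\ \text{ if }3\mid s,\qquad \kappa_s=\frac{2s}3-\frac16\ \text{ otherwise.}$$

*Proof.* Here $\gamma=\kappa$, and $\kappa+\omega(\kappa)$ is strictly increasing. For an integer $m$, its values at $2m$, $2m+\frac12$ and $2m+\frac76$ are $3m$, $3m+1$ and $3m+2$. ∎

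| Sample exponent | $s=4$ | $s=5$ | $s=6$ | $s=9$ | $s=12$ |
|---|---|---|---|---|---|
| Kernel prediction [4] | 4 | 5 | 6 | 9 | 12 |
| Guarantee of [11], on the hypercube | 3 | 4 | 5 | 8 | 11 |
| Centered NFM | 5/2 | 19/6 | 4 | 6 | 8 |

## 4 Fitting the training set removes the noise that hides the features

Split $F$ according to the harmonic degree $j$ in the PTK. Block $j$ tests $\alpha$ against polynomials of degree $j+1$, so the low blocks contain only noise.

If $\alpha$ were the raw label vector, as it is at early times, block $j$ would fluctuate by $nd^{(1-j)/2}$ for $1\le j<\kappa$. Training fits the spurious low-degree correlations between inputs and labels, which leaves $\alpha$ nearly orthogonal to low-degree polynomials. Appendix C shows that the fluctuation drops to
$$n\,d^{(1-j)/2}\min\{1,d^{\,j+1-\gamma}\}^2 .$$
The largest of these is $\nu$. It occurs at the last degree that is fitted or at the first that is not. The signal has degree $s$ and is not damped.

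Regularization lowers $\gamma$, so fewer degrees are fitted and the required exponent $s-\omega(\gamma)$ can only grow. For example, take $s=6$ and $n=d^{4.3}$. Plain gradient flow recovers $\mathcal V$. With $\lambda=d^{1.5}$ we have $\kappa+\omega(\gamma)=5.8$, and recovery fails. This is a penalty of only $d^{-2.8}$ on the averaged loss.

A similar exponent appears in a remark of Damian, Lee and Bruna [8]. They note that unfolding the empirical degree-$s$ Hermite tensor needs $d^{(2s-1)/3}$ samples unless its diagonal terms are deleted. The corresponding term in $F$ has size $\sqrt{nd}$, which is always smaller than $\nu$.

## 5 Discussion

**What alignment measures.** Theorem 1 gives $F/b\to I$. The cosine similarity used in [1] therefore cannot distinguish $F$ from the identity, even when its top eigenvectors recover the hidden subspace. Conversely, finding the target's directions in $W-W_0$ does not show that a network has left the kernel regime.

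**Scope.** The spike is small relative to $b$, so the argument relies on exact isotropy and infinite width. Binary labels make the diagonal terms isotropic. They also exclude any gain from transforming the labels [8].

**Remaining cases.** Theorem 2 omits $\gamma\le9/4$ and a discrete set of exponents, and we do not resolve the critical window. The theorem concerns the top eigenvectors of $F$. It is not a lower bound for other estimators.

## Appendix A. Glossary and conventions

**Harmonics.** Let $Y_j$ be the vector of an orthonormal basis of degree-$j$ harmonics, and let $\Pi_j$ be the projection onto their span. The dimension $N_j\asymp d^j$ is nondecreasing in $j$, and $\|Y_j(x)\|^2=N_j$.

A power series $k$ with nonnegative summable coefficients defines a kernel $\sum_j\lambda_jY_j(x)^\top Y_j(x')$. Here $\lambda_j\ge0$, $\sum_j\lambda_jN_j=k(1)$, and $\lambda_jN_j$ tends to the $j$-th Taylor coefficient of $k$. We write $k_j$ and $k_{\ge j}$ for the parts of this sum, and $k_j(1)$ and $k_{\ge j}(1)$ for their diagonal values. For fixed $j$, the eigenvalues of $\mathcal K$ and $\eta\Theta$ are $\xi_j\asymp d^{-j}$ and $\theta_j\asymp\eta d^{-j}$.

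Let $Y$ stack $Y_0,\dots,Y_q$, let $\Phi$ have rows $Y(x_i)^\top$, and let $\Lambda$ be the matching diagonal matrix of the $\theta_j$. As in [4, 5], we split
$$G^{-1}=\Phi\Lambda\Phi^\top+H,\qquad H=\eta\Theta_{>q}(X,X)+(1-\eta)I .$$
The common diagonal entry of $H$ is $\mu\asymp1$.

**Statistics and increments.** A *statistic* $L$ is a symmetric function of the sample. We write $DL$ for its change when a fresh pair $(x,y)$ is added, and $\mathbb E_x$ for expectation over that pair. All estimates also hold with a bounded number of samples removed, and they are uniform over deterministic unit vectors. The constant $\delta>0$ may decrease from line to line.

**Norms.** We write $\|\cdot\|_2$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms, and $\ell_v(x)=\langle v,x\rangle$. For a matrix-valued function $A$, put
$$|A|_*^2=\max\{\|\mathbb E_xA^\top A\|,\|\mathbb E_xAA^\top\|\},$$
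and define $|A|_n$ with empirical averages. We say that $A$ has *size* $t$ if $|A|_*\prec t$ and $\|A\|\prec\sqrt d\,t$.

**Boundedness.** Lemma 1 shows that $\|G\|\prec1$ for every $\eta$. Changing $\eta$ by a sufficiently high power of $1/d$ therefore has a negligible effect on the predictor, on $F$ and on its resolvent. So we assume that $1-\eta$ is at least a fixed power of $1/d$. All variables below are then bounded by a power of $d$. Hence bounds $\prec d^t$ pass to moments and to conditional expectations.

**Hypercontractivity (H).** Polynomials of fixed degree on the sphere satisfy $\|\varphi\|_m\le C\|\varphi\|_2$, with $C$ independent of $d$ [14]. The same holds on a product of two spheres. Thus, at fresh points, $|\varphi|\prec\|\varphi\|_2+d^{-K}$ for every $K$.

This remains true when $\varphi$ also involves kernel values between a fresh point and another point, with polynomially bounded coefficients. Indeed, $\langle x,x'\rangle/d\prec d^{-1/2}$, so the power series can be truncated at a large fixed degree. For a matrix with $d$ columns and polynomially many such entries, $|A|_*\prec t$ therefore implies $\|A\|_F\prec\sqrt d\,t$, and $\|Av\|\prec t$ for each fixed unit $v$.

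## Appendix B. Supporting lemmas

**Lemma 1 (Kernel matrices).** For $k$ as above and fixed $j$:

(a) $\|\Phi^\top\Phi/n-I\|\prec(d^q/n)^{1/2}$.

(b) $\|k_{\ge j}(X,X)\|\prec1+nd^{-j}$.

(c) If $j\ge\kappa$, then $\|k_{\ge j}(X,X)-k_{\ge j}(1)I\|\prec(nd^{-j})^{1/2}$.

*Proof.* Part (a) is the matrix Bernstein inequality [15], since $\|Y\|^2\lesssim d^q$. The matrix Chernoff inequality [15], after truncation, gives $\|\sum_iw_iw_i^\top\|\prec n\|\mathbb Eww^\top\|+t$ for i.i.d. vectors with $\|w_i\|^2\prec t$.

For (b), each fixed degree $m\ge j$ thus contributes $O_\prec(d^{-m}(n+d^m))$. By (H), the off-diagonal entries of $k_{\ge m}(X,X)$ are $O_\prec(d^{-m/2})$. For $m>2\kappa$ they have Frobenius norm $O_\prec(1)$, which handles the tail.

For (c), the off-diagonal part is four times the average, over subsets $\mathcal I$ of the sample, of its $\mathcal I\times\mathcal I^c$ block. Given the points in $\mathcal I^c$, the rows of this block are i.i.d. with squared norm $O_\prec(nd^{-j})$. Their second moment is at most $O(d^{-j})$ times a principal submatrix of $k_{\ge j}(X,X)$, so it has norm $O_\prec(d^{-j})$. Apply the Chernoff bound and average the moments over $\mathcal I$. ∎

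Consequently $\|H\|\prec1$. By (c) with $j>\kappa$, the smallest eigenvalue of $H$ is bounded below by a constant, with probability $1-O(d^{-K})$ for every $K$. If $\gamma$ is not an integer, then (b) and (c) give $\|H-\mu I\|\prec d^{-\delta}$.

Let $\hat f_z=\eta\Theta(\cdot,X)Gz$ be the fit to labels $z$. Let $\mathcal R\varphi=\varphi-\hat f_{\varphi(X)}$ be the residual of a function $\varphi$.

**Lemma 2 (Residuals).** Simultaneously for all $z$ and $\varphi$:

(a) $\|\hat f_z\|_2\prec\|z\|/\sqrt n$. Hence $\|\mathcal R\varphi\|_2\prec\|\varphi\|_2+\|\varphi\|_n$.

(b) If $\varphi=w^\top Y$, then $\|\mathcal R\varphi\|_2\prec\|\Lambda^{-1}w\|/n$. For degree at most $p\le q$, this is $O_\prec(d^{p-\gamma}\|\varphi\|_2)$.

(c) Let $\gamma\notin\mathbb Z$ and $p\in\{q,q+1\}$. Put $\varrho=\mu/(n\theta_q)$ if $p=q$ and $\varrho=1$ otherwise, and let
$$\hat\Pi\varphi=\frac1n\sum_i\varphi(x_i)\sum_{m<p}Y_m(x_i)^\top Y_m .$$
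For $\varphi$ of degree at most $p$,
$$\|\mathcal R\varphi-\varrho(\varphi-\hat\Pi\varphi)\|_2\prec d^{-\delta}\varrho\|\varphi\|_n .$$

*Proof.* Put $\Gamma=(\Lambda^{-1}+\Phi^\top H^{-1}\Phi)^{-1}$. Then $\|\Gamma\|\prec1/n$ and $G\Phi\Lambda=H^{-1}\Phi\Gamma$. The part of $\hat f_z$ of degree at most $q$ has coefficient vector $\Gamma\Phi^\top H^{-1}z$. The rest has squared norm at most
$$\sup_{m>q}\theta_m\cdot(Gz)^\top H(Gz)\prec d^{\gamma-q-1}\|Gz\|^2/n .$$
This proves (a).

For $z=\Phi w$, the low-degree residual has coefficient vector $\Gamma\Lambda^{-1}w$, and $Gz=H^{-1}\Phi\Gamma\Lambda^{-1}w$. This proves (b).

In (c), $d^{\gamma-q-1}\le d^{-\delta}$ and $\Gamma=(\mu/n)(I+O_\prec(d^{-\delta}))$. So $\hat f_z=Y^\top\Phi^\top z/n+O_\prec(d^{-\delta}\|z\|/\sqrt n)$ in $L^2$, which is the case $p=q+1$. For $p=q$, the formula for the residual gives $\mathcal R\varphi=\varrho\,\Pi_q\varphi+O_\prec(d^{-\delta}\varrho\|\varphi\|_2)$. Lemma 1(a) lets us replace $\Pi_{<q}$ by $\hat\Pi$ and $\|\varphi\|_2$ by $\|\varphi\|_n$. ∎

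Apply these scalar bounds to the entries of $Av$ or $A^\top v$ and sum. This transfers them to each of the two terms defining $|A|_*$.

**Lemma 3 (Concentration).** Let $L$ be a polynomially bounded matrix statistic of polynomial dimensions. If $|DL|_*\prec t$ and $\|DL\|\prec\sqrt n\,t$, then $\|L-\mathbb EL\|\prec\sqrt n\,t$.

*Proof.* Write $[A]_m=(\mathbb E\operatorname{Tr}|A|^m)^{1/m}$. For martingale differences $\Delta_i$ and $m\ge2$, the inequality of [16] bounds $[\sum_i\Delta_i]_m$ by $C_m$ times the maximum of
$$\Big[\big(\textstyle\sum_i\mathbb E_{i-1}\Delta_i^\top\Delta_i\big)^{1/2}\Big]_m,\qquad\Big[\big(\textstyle\sum_i\mathbb E_{i-1}\Delta_i\Delta_i^\top\big)^{1/2}\Big]_m,\qquad\big(\textstyle\sum_i[\Delta_i]_m^m\big)^{1/m}.$$
For the Doob martingale of $L$, the difference $\Delta_i$ is a conditional expectation of the increment due to sample $i$, centered in that sample. By Jensen's inequality, all three terms are $O_\prec(d^{O(1/m)}\sqrt n\,t)$. Take $m$ large. ∎

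**Adding a sample.** Define
$$\Sigma(x,x')=\mathcal R[\eta\Theta(x,\cdot)](x'),\qquad\Sigma(x)=\Sigma(x,x)+1-\eta,\qquad\beta=\frac{y-\hat f_{\mathbf y}(x)}{\Sigma(x)} .$$
Block inversion gives, for every $\varphi$,
$$D\sum_i\alpha_i\varphi(x_i)=\beta\,\mathcal R\varphi(x),\qquad D[\mathcal R\varphi(x')]=-\frac{\Sigma(x,x')}{\Sigma(x)}\mathcal R\varphi(x).\tag{1}$$
The number $1/\Sigma(x)$ is a diagonal entry of the enlarged $G$, so $\Sigma(x)\asymp1$ outside a negligible event. Lemma 2(a) and (H) give $\beta\prec1$. Since $\beta$ is the coefficient of the new sample, we also have $\max_i|\alpha_i|\prec1$.

## Appendix C. Proof of Theorem 1

### C.1 Fluctuations

Let $J=\lceil\kappa\rceil\le s-1$. Put $\psi_j=\sqrt{\xi_j}\,Y_j$ for $j<J$, and let $\psi_J$ stack the corresponding features of all remaining degrees. Define
$$B_j(x)=\psi_j(x)x^\top,\qquad Z_j=\mathcal RB_j,\qquad T_j=\sum_i\alpha_iB_j(x_i).$$
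Then $F=\sum_{j\le J}T_j^\top T_j$, and $DT_j=\beta Z_j$ by (1).

For $j\ge1$ set $\epsilon_j=\min\{1,d^{j+1-\gamma}\}$. Set $\zeta_j=d^{-j}$ for $1\le j<J$ and $\zeta_J=1/n$. Finally, set $\epsilon_0=\epsilon_1$ and $\zeta_0=\zeta_1$.

We have $\|\psi_j\|\lesssim1$. For $j\ge1$, Lemma 1 shows that the population and empirical averages of $\psi_j\psi_j^\top$ have norm $O_\prec(\zeta_j)$. Lemma 2 then gives
$$\|\mathbb E_xZ_j^\top Z_j\|\prec\epsilon_j^2,\qquad\|\mathbb E_xZ_jZ_j^\top\|\prec\epsilon_j^2\,d\zeta_j .\tag{2}$$
This also holds for $j=0$, because $|Z_0|_*\prec d^{1-\gamma}\sqrt d\le\epsilon_0$. By (H), $Z_j$ has size $\epsilon_j$. For $j=J$ we apply (H) to $B_J-Z_J$, whose columns lie in an $n$-dimensional space, and bound $B_J$ directly.

We claim that
$$\|T_j\|\prec\sqrt n\,\epsilon_j .\tag{3}$$
The bilinear form $\mathbb E[\varphi(X)^\top G\varphi'(X)]$ is rotation invariant, so it does not couple different harmonic degrees. For $j<J$, the entries of $B_j$ have degree less than $s$. Hence $\mathbb ET_j=0$, and Lemma 3 gives (3). For the last block,
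$$\|T_J\|^2\le\|\mathcal K_{\ge J}(X,X)\|\,\|X\|^2\max_i\alpha_i^2\prec n .$$

**Lemma 4 (Cross terms).** Let $j\ge1$, and let $L=\sum_iw_iB_j(x_i)$ be a statistic with polynomially bounded weights. If $\|L\|\prec t\sqrt n$ and $\|DL\|\prec t\sqrt{nd\zeta_j}$, then
$$|L^\top B_j|_*+|L^\top B_j|_n\prec t\sqrt{nd\zeta_j}.$$

*Proof.* Write $L^\top B_j=gx^\top$ with $g=L^\top\psi_j$. Both averages of $gg^\top$ have norm $O_\prec(t^2n\zeta_j)$. This handles $(gx^\top)(gx^\top)^\top=d\,gg^\top$.

For the other product, $\|g\|^2xx^\top$, it suffices to show that $\|g\|^2\prec t^2nd\zeta_j$ at a fresh point and at each sample point. At a fresh point this follows from (H). At $x_i$, write $L$ as its value without sample $i$ plus an increment. The first part sees $x_i$ as fresh, and the second is bounded by hypothesis. ∎

Put $\nu_j=n\epsilon_j^2\sqrt{d\zeta_j}$, and consider
$$D(T_j^\top T_j)=\beta\,(T_j^\top Z_j+Z_j^\top T_j)+\beta^2Z_j^\top Z_j .\tag{4}$$
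For $j\ge1$, Lemmas 2 and 4 show that $T_j^\top Z_j=\mathcal R[T_j^\top B_j]$ has size $\nu_j/\sqrt n$. For $j=0$ this follows directly from (2) and (3). The last term in (4) has size $\sqrt d\,\epsilon_j^2\lesssim\nu_j/\sqrt n$.

The $\nu_j$ increase up to $j=q-1$ and decrease from $j=q$ onward. Hence $\max_j\nu_j=\max\{\nu_{q-1},\nu_q\}=\nu$. By Lemma 3,
$$DF\text{ has size }\nu/\sqrt n,\qquad\|F-\mathbb EF\|\prec\nu .\tag{5}$$

### C.2 The mean

We show that
$$\|\mathbb EF-bI-aM\|\prec ad^{-1/2}+\nu\,(n/d^{s-1})^{1/2}.\tag{6}$$

Let $B$ and $Z$ stack all blocks, and put $V_i=\sum_lG_{il}B(x_l)$. Since $y_i^2=1$,
$$\mathbb EF=n\,\mathbb E[V_1^\top V_1]+n(n-1)\,\mathbb E[f^*(x_1)f^*(x_2)V_1^\top V_2].$$
The first term is $bI$ by rotation invariance. With $k(t)=th(t)$ we have
$$\Big\|\sum_iw_iB(x_i)\Big\|_F^2=d\,w^\top k(X,X)w .\tag{7}$$
Lemma 1(c) bounds $k(X,X)$ below by a constant, and $G_{11}\ge1/(G^{-1})_{11}\gtrsim1$. So $b\gtrsim n$.

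For the second term, treat $x=x_1$ and $x'=x_2$ as fresh, and form $Z$ and $\Sigma$ from the other inputs. Block inversion gives
$$\begin{pmatrix}V_1\\V_2\end{pmatrix}=\begin{pmatrix}\Sigma(x)&\Sigma(x,x')\\ \Sigma(x,x')&\Sigma(x')\end{pmatrix}^{-1}\begin{pmatrix}Z(x)\\Z(x')\end{pmatrix}.$$

Put $\chi=\sqrt d\,\nu/n$. Since $\nu\ge\nu_J=\sqrt{nd}$, we have $\chi\ge d/\sqrt n$. We need three estimates:
$$\Sigma(x,x')\prec n^{-1/2},\qquad\|Z(x)^\top Z(x')\|_F\prec\chi,\qquad\|Z(x)\|_F^2\prec d .$$

- For the first, split $\eta\Theta(x,\cdot)$ at degree $q$. By Lemma 2, the two residuals have norms $O_\prec(d^{q/2}/n)$ and $O_\prec(\eta d^{-(q+1)/2})$. Then apply (H).
- For the second, (2) gives $\mathbb E_{x,x'}\|Z_j(x)^\top Z_j(x')\|_F^2=\operatorname{Tr}[(\mathbb E_xZ_jZ_j^\top)^2]\prec\epsilon_j^4d^2\zeta_j\le\chi^2$. Again apply (H).
- The third follows from (2) and (H), which also give $\|Z(x)v\|\prec1$ for fixed unit $v$.

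By rotation invariance, the three estimates hold for each fixed $x$. By (1), adding a sample changes $\Sigma(x)$ by $O_\prec(1/n)$. It changes $Z(x)^\top Z(x)$ by $O_\prec(\chi/\sqrt n)$ in Frobenius norm. Lemma 3, applied to the vector of entries, yields
$$\Sigma(x)=\bar\Sigma+O_\prec(n^{-1/2}),\qquad\|Z(x)^\top Z(x)-\Omega(x)\|_F\prec\chi .$$
Here $\bar\Sigma\asymp1$ is deterministic and $\Omega(x)=\mathbb E[Z(x)^\top Z(x)\mid x]$. Expanding the $2\times2$ inverse gives
$$V_1^\top V_2=\bar\Sigma^{-2}Z(x)^\top Z(x')-\bar\Sigma^{-3}\Sigma(x,x')\big(\Omega(x)+\Omega(x')\big)+\mathcal E,\qquad\|\mathcal E\|_F\prec\frac{\chi}{\sqrt n} .$$
We integrate each term against $f^*(x)f^*(x')$. Let $\varphi=\mathbb E_{x'}[\eta\Theta(\cdot,x')f^*(x')]$, so that $\|\varphi\|_2\lesssim\eta d^{-s}$.

*The remainder.* Average $\mathcal E$ over the other inputs. The result is a rotation-equivariant kernel, which defines an operator from scalar functions to matrix-valued functions. Its Gram operator commutes with rotations, so it is a scalar on each harmonic space. Its trace is $O_\prec(\chi^2/n)$, so on degrees at least $s$ these scalars are $O_\prec(\chi^2/(nN_s))$. The contribution to $\mathbb EF$ is therefore
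$$O_\prec(n^{3/2}\chi d^{-s/2})=O_\prec\big(\nu(n/d^{s-1})^{1/2}\big).$$

*The middle term.* We have $\mathbb E_{x'}[\Sigma(x,x')f^*(x')]=\mathcal R\varphi(x)$. Lemma 2(a) gives $\mathbb E\|\mathcal R\varphi\|_2^2\prec d^{-2s}$, and $v^\top\Omega(x)v\prec1$ for every unit $v$. So this term contributes $O_\prec(n^2d^{-s})$.

*The first term.* Its integral is $\bar\Sigma^{-2}\mathbb E[\tilde Z^\top\tilde Z]$, where
$$\tilde Z=\mathbb E_x[f^*Z]=\bar B-\sum_i(G\varphi(X))_iB(x_i),\qquad\bar B=\mathbb E[f^*B].$$
We have $\eta k(X,X)\preceq O_\prec(1)G^{-1}$, by comparing eigenvalues up to degree $q$ and using Lemma 1(b) beyond. Hence (7) gives
$$\mathbb E\|\tilde Z-\bar B\|_F^2\prec(d/\eta)\,n\,\eta^2d^{-2s}\lesssim d^{-s}.$$

Next, $v^\top\bar B^\top\bar Bv=\sum_m\xi_m\|\Pi_m(f^*\ell_v)\|_2^2$. The terms with $m<s-1$ vanish, and those with $m\ge s$ sum to $O(d^{-s})$. The polynomial $\ell_vf_s-\|x\|^2\partial_vf_s/(d+2s-2)$ is harmonic, so
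$$\Pi_{s-1}(f^*\ell_v)=\frac d{d+2s-2}\,\partial_vf_s .$$
Also $\operatorname{Tr}M=s(d+2s-2)\|f_s\|_2^2/d=O(1)$. Therefore $\mathbb E[\tilde Z^\top\tilde Z]=\xi_{s-1}(M+O_\prec(d^{-1/2}))$. This proves (6) with $a=n(n-1)\xi_{s-1}/\bar\Sigma^2$.

### C.3 Conclusion

Equations (5) and (6) give the norm bound.

Under Assumption 3, $M$ commutes with all rotations that fix $\mathcal V$ pointwise. Its trace is bounded, so $M=P_{\mathcal V}MP_{\mathcal V}+O(1/d)$. Since $a/\nu\asymp d^{\kappa+\omega(\gamma)-s}$, the Davis–Kahan theorem gives recovery.

Finally,
$$\langle\hat f_{\mathbf y},f^*\rangle^2\le\|\Pi_{\ge s}\hat f_{\mathbf y}\|_2^2\lesssim d^{-s}\alpha^\top H\alpha\prec nd^{-s}.$$
So the test error is at least $1-2\langle\hat f_{\mathbf y},f^*\rangle=1-o(1)$. ∎

## Appendix D. Proof of Theorem 2

The conditions on $\gamma$ ensure that one index $j\in\{q-1,q\}$ has $\nu_j=\nu$, that $j\ge2$, and that all other $\nu_i$ are at most $d^{-\delta}\nu$. Note that $j<\kappa$ and $j+1<s$.

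Use Lemma 2(c) with $p=j+1$, so that $\varrho\asymp\epsilon_j$. Put $c=\varrho/\mu$ and define
$$S=c\sum_iy_iB_j(x_i),\qquad g=S^\top\psi_j,\qquad A=gx^\top+xg^\top,$$
$$U=c^2\sum_{i\ne l}y_iy_l\,\mathcal K_j(x_i,x_l)\,x_ix_l^\top .$$
Then $DU=cyA$. Assumption 2 gives $\mathbb ES=0$ and $\mathbb E_xDU=0$. Set
$$\tau=c^2n\,\xi_j\mathcal K_j(1)\asymp c^2nd^{-j},\qquad\sigma^2=c^2\tau nd\asymp\nu^2 .$$

**Step 1: $\beta=y/\mu+O_\prec(d^{-\delta})$.** The vector $\Phi^\top\mathbf y/n$ is an average of centered independent vectors, and has norm $O_\prec((d^q/n)^{1/2})$. The proof of Lemma 2(c) and (H) then give $\hat f_{\mathbf y}(x)\prec d^{-\delta}$. Also
$$G=H^{-1}-H^{-1}\Phi\Gamma\Phi^\top H^{-1}=\mu^{-1}(I-\Phi\Phi^\top/n)+O_\prec(d^{-\delta}).$$
Its diagonal entries are $1/\mu+O_\prec(d^{-\delta})$. Applied to the enlarged sample, this gives the same estimate for $1/\Sigma(x)$.

**Step 2: low-degree projections are small.** For fixed unit $u,v$, we claim that
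$$\mathbb E\|\hat\Pi B_jv\|_2^2\prec d^{-\delta},\qquad c^2\,\mathbb E\big(\|\Pi_{\le j}Au\|_2^2+\|\hat\Pi Au\|_2^2\big)\prec d^{-\delta}\nu^2/n .\tag{8}$$

Let $\phi$ range over the basis functions of degree at most $j$. Only those of degree $j-1$ can have $\Pi_j(\ell_v\phi)\ne0$, so
$$\sum_\phi\|\Pi_j(\ell_v\phi)\|_2^2\le N_{j-1}.$$
Splitting into squared mean and variance gives $\mathbb E\|\hat\Pi B_jv\|_2^2\lesssim\xi_jN_{j-1}+d^j/n$. This is the first bound.

Write $g_u=\langle u,g\rangle$. The population coefficient of $g_u\ell_v$ on $\phi$ is
$$c\,\xi_j\sum_ly_l\,\ell_u(x_l)\,\Pi_j(\ell_v\phi)(x_l).$$
This is a sum of centered independent terms. By hypercontractivity, its second moments add over $\phi$ to $O(c^2nd^{-j-1})$.

The empirical coefficient is
$$\frac cn\sum_{i,l}y_l\,\ell_u(x_l)\,\mathcal K_j(x_l,x_i)\,\ell_v(x_i)\,\phi(x_i).$$
By Lemma 1(a), the terms with $i=l$ have total squared norm $O_\prec(c^2)$. The other terms equal $(n-1)/n$ times the population coefficient, plus a completely degenerate U-statistic. The second moments of the latter add to at most
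$$O(c^2d^j)\;\mathbb E[\ell_u(x')^2\mathcal K_j(x,x')^2\ell_v(x)^2]=O(c^2).$$

All these bounds are $O_\prec(d^{-\delta}\tau)$. Exchange the roles of $u$ and $v$ for the other half of $A$, and sum over an orthonormal basis of $v$. This proves (8).

**Step 3: $T_j$ is close to $S$.** The increment $DS=cyB_j$ has size $\varrho$, so $\|S\|\prec\varrho\sqrt n$. The argument for (5) applies to every product $L^\top L'$ with $L,L'\in\{T_j,S\}$. Each is therefore within $O_\prec(\nu)$ of its mean, and $\nu\lesssim n\varrho^2d^{-1/2}$ because $j\ge2$.

Since $\mathbb ES^\top S=c^2n\mathcal K_j(1)I$, we obtain
$$\mathbb E_xgg^\top=\xi_jS^\top S=\tau\big(I+O_\prec(d^{-1/2})\big).\tag{9}$$

Step 1, Lemma 2(c) and (8) give $\mathbb E\|D(T_j-S)v\|^2\prec d^{-\delta}\varrho^2$ for every fixed unit $v$. The Efron–Stein inequality, $\mathbb E\|L-\mathbb EL\|^2\le n\,\mathbb E\|DL\|^2$ for vector statistics, now bounds the mean of $(T_j-S)^\top(T_j-S)$. Together with the concentration just shown, this gives
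$$\|T_j-S\|\prec d^{-\delta}\varrho\sqrt n .$$

**Step 4: the leading increment.** In (4), the blocks other than $j$ have size $d^{-\delta}\nu/\sqrt n$. So does $\beta^2Z_j^\top Z_j$, because $d^j/n\le d^{-\delta}$. Lemma 4 with $L=T_j-S$ and $t=d^{-\delta}\varrho$, followed by Lemma 2, gives the same bound for $(T_j-S)^\top Z_j$.

What remains of $DF$ is $\beta\mathcal RA$. Step 1 and Lemma 2(c) yield
$$DF=cy(A-\hat\Pi A)+\mathcal E',\qquad|\mathcal E'|_*\prec d^{-\delta}\nu/\sqrt n .\tag{10}$$
Here $c|A|_*$, $c|A|_n$ and $c|\hat\Pi A|_*$ are all $O_\prec(\nu/\sqrt n)$, by Lemmas 4 and 1(a). With (8), for every fixed unit $u$,
$$\mathbb E\|(DF-DU)u\|^2\prec d^{-\delta}\nu^2/n .\tag{11}$$

Below the threshold, (6) gives $\|\mathbb EF-bI\|=o(\sigma)$. The Efron–Stein inequality and (11) then imply
$$\mathbb E\|(F-bI-U)u\|^2=o(\sigma^2).\tag{12}$$

**Step 5: the covariance of the increments.** Let $Q$ be a complex symmetric matrix of bounded norm that depends on the sample but not on the fresh pair. We claim that
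$$\mathbb E\,\Big\|\mathbb E_x[DF\,Q\,DU\,u]-\frac{2\sigma^2}{n}\,\frac{\operatorname{Tr}Q}{d}\,u\Big\|\prec d^{-\delta}\frac{\sigma^2}n .\tag{13}$$

Insert (10) and use $y^2=1$. The term containing $\mathcal E'$ is negligible by Cauchy–Schwarz. The entries of $\hat\Pi A$ have degree at most $j$, so
$$\mathbb E_x[(\hat\Pi A)QAu]=\mathbb E_x[(\hat\Pi A)Q\,\Pi_{\le j}Au].$$
This term is negligible by (8). It remains to prove that
$$\mathbb E_x[AQAu]=2\tau(\operatorname{Tr}Q)u+O_\prec(\tau\sqrt d).$$

We first bound the Jacobian of $g$. Regard $\mathcal K_j$ as a polynomial in $t=\langle x,x'\rangle/d$. Its $L^2$ norm is $O(d^{-j/2})$, and the moments of $\sqrt d\,t$ converge to Gaussian moments. So its coefficients as a polynomial in $\sqrt d\,t$ are $O(d^{-j/2})$, and $\mathcal K_j'(t)\prec d^{(1-j)/2}$. For fixed $x$,
$$\nabla g(x)=\frac cd\sum_iy_i\,\mathcal K_j'(\langle x_i,x\rangle/d)\,x_ix_i^\top$$
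is a sum of independent matrices of size $cd^{-j/2}$. They are centered because $j+1<s$. Lemma 3 gives $\|\nabla g(x)\|\prec\sqrt\tau$. Also $\|g(x)\|^2\prec d\tau$, by (9) and (H).

For any unit $w$,
$$w^\top AQAu=g_wg_u\,(x^\top Qx)+\ell_w\ell_u\,(g^\top Qg)+(g_w\ell_u+\ell_wg_u)\,(x^\top Qg).$$
We compute the means of the three forms from (9) and $j\ne1$. We bound their variances by the spherical Poincaré inequality, $\operatorname{Var}_x\varphi\le\frac d{d-1}\mathbb E_x\|\nabla\varphi\|^2$. Hypercontractivity bounds their prefactors, simultaneously in $w$.

| Form | Mean | Standard deviation | $L^2$ norm of prefactor |
|---|---|---|---|
| $x^\top Qx$ | $\operatorname{Tr}Q$ | $O(\sqrt d)$ | $O_\prec(\tau)$ |
| $g^\top Qg$ | $\tau\operatorname{Tr}Q+O_\prec(\tau\sqrt d)$ | $O_\prec(\tau\sqrt d)$ | $O(1)$ |
| $x^\top Qg$ | $0$ | $O_\prec(\sqrt{\tau d})$ | $O_\prec(\sqrt\tau)$ |

Replacing each form by its mean therefore costs $O_\prec(\tau\sqrt d)$. Using (9) once more leaves $2\tau\langle w,u\rangle\operatorname{Tr}Q$. This proves (13).

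**Step 6: the resolvent.** We finish with the standard leave-one-out argument for Stieltjes transforms [18]. Fix $z$ with $\operatorname{Im}z>0$ and put $Q=((F-bI)/\sigma-z)^{-1}$. Let $Q_1$ be the same matrix with sample $1$ removed, and let $D$ be the increment due to that sample. By (5), $\|Q-Q_1\|\prec\sqrt{d/n}$.

The normalized trace of $Q$ concentrates. Indeed, $|\operatorname{Tr}(Q-Q_1)|$ is at most $O(1/\sigma)$ times the nuclear norm of $DF$. Since $DU$ has rank at most two, that norm is at most $2\|DU\|+\sqrt d\,\|DF-DU\|_F$. By (11) and Efron–Stein,
$$\operatorname{Var}(d^{-1}\operatorname{Tr}Q)\prec d^{-\delta}.$$

The increments of $U$ due to the $n$ samples add up to $2U$. By (12) and exchangeability,
$$1+z\,\mathbb E[u^\top Qu]=\frac n{2\sigma}\,\mathbb E[u^\top Q\,DU\,u]+o(1).$$
Substitute the expansion
$$Q=Q_1-\sigma^{-1}Q_1\,DF\,Q_1+\sigma^{-2}Q_1\,DF\,Q\,DF\,Q_1 .$$
The first term contributes zero, since $\mathbb E_xDU=0$. The third contributes at most
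$$O(n\sigma^{-3})\,\mathbb E\big[\|DF\,Q_1u\|\,\|DF\|\,\|DU\,u\|\big]\prec\sqrt{d/n}.$$
The second is evaluated by (13). With $m_u=\mathbb E[u^\top Qu]$ and $m=\mathbb E[d^{-1}\operatorname{Tr}Q]$, we obtain, uniformly in $u$,
$$1+zm_u=-m\,m_u+o(1).$$

Averaging over an orthonormal basis gives $1+zm+m^2=o(1)$. Since $\operatorname{Im}m\ge0$, the number $m$ converges to the Stieltjes transform of the semicircle law, and then so does $m_u$. Thus the spectral distribution converges to that law in probability, and the expected spectral measure at $u$ converges to it as well.

Fix $\varepsilon>0$ and let $k=o(d)$. With probability tending to one, the top $k$ eigenvalues of $(F-bI)/\sigma$ all exceed $2-\varepsilon$. Hence $\limsup\mathbb E\|P_ku\|^2$ is at most the semicircle mass of $[2-\varepsilon,\infty)$. Letting $\varepsilon\to0$ completes the proof. ∎
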